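# A Referee with Three Actions Closes the Gap between Optimistic and Pessimistic Commitment with Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

Sauerberg and Oesterheld study a leader who commits to a strategy and to nonnegative, uncapped, outcome-conditional payments. When several followers move simultaneously, they assume that the followers play the Nash equilibrium the leader likes best. We ask whether she can use payments to secure this selection. In general she cannot. However, in every finite game she can do so at arbitrarily small extra expected cost if she may also pay one disinterested player with **three actions**. This player observes no moves and sends no signals, yet the induced game has exactly one Nash equilibrium. The number three is independent of the size of the game and is best possible. For a regular, completely mixed equilibrium, two actions suffice only if its index is +1, and with two followers the converse holds. Our results concern existence; we do not bound the size of the promised payments.

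**Keywords:** Stackelberg Games; Side Payments; Equilibrium Selection; Unique Implementation; Equilibrium Index

## 1 Introduction

Models of commitment usually let the follower break ties in the leader's favor [2, 3]. Sauerberg and Oesterheld [1] allow the leader to commit to payments as well as actions. With one follower, this makes the convention harmless, since a tiny bonus breaks any tie. Their *single commitment* setting has several followers who move simultaneously, and there the convention is much stronger: the leader chooses among all Nash equilibria of the induced game.

For example, consider Table 1. The leader has one action. She wants Players 2 and 3 to choose differently, while they want to match.

**Table 1: A game in which equilibrium selection matters. Payoffs are for Players 1, 2 and 3.**

| | Heads | Tails |
|---|---|---|
| **Heads** | $0,B,B$ | $1,0,0$ |
| **Tails** | $1,0,0$ | $0,B,B$ |

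The mixed equilibrium gives the leader $1/2$ for free. If $B$ is large, however, the payments she can afford on mixed play are too small to remove the pure equilibria. She can guarantee almost nothing.

Now add a *referee* with no stake in the game. At the same time as the others, he calls Heads, calls Tails, or stays silent. Let $x$ be Player 2's probability of Heads, and let $\xi>0$ be small. Tiny payments, contingent on Player 2's realized action, make calling Heads better than silence exactly when $x>1/2+\xi$, and calling Tails better exactly when $x<1/2-\xi$. A call earns Player 3 a bonus of $2B$ if he plays the side not called.

If $x>1/2+\xi$, the referee calls Heads, so Player 3 plays Tails, so Player 2 does too, which is a contradiction. By symmetry, $|x-1/2|\le\xi$ in every equilibrium. Since Player 2 mixes, Player 3 must mix uniformly, and his indifference limits the probability of a call to $\xi$. The leader therefore receives nearly $1/2$ in *every* equilibrium.

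This referee polices a single probability. In a larger game there are arbitrarily many probabilities to police, and there may be exponentially many unwanted equilibria. One would expect the number of calls to grow with the game.

### 1.1 Contributions

How many actions does a referee need for the leader to secure her optimistic value? In the worst case over finite games, the answer is exactly three.

Section 3 treats referees with three actions, and needs no genericity assumption.

- Any follower profile whose support sizes satisfy a balance condition can be made the followers' play in the unique equilibrium. The expected cost is arbitrarily close to the cost of making it an equilibrium at all (Theorem 3.2).
- Consequently, in every finite game the leader can come arbitrarily close to her optimistic value with a commitment that induces a unique equilibrium (Theorem 3.3).

Section 4 treats disinterested referees with two actions.

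- Such a referee can enforce a regular, completely mixed equilibrium at vanishing cost only if its index is $+1$. With two followers, this condition is also sufficient (Theorem 4.1).
- With such a referee, the leader's guarantee can still be an arbitrarily small fraction of her optimistic value (Theorem 4.2).

The main text sketches the arguments, and the appendices contain complete proofs.

### 1.2 Related Work

Our model is that of Sauerberg and Oesterheld [1], who study the complexity of the optimistic problem. Gupta and Schewe [4] compare friendly and hostile tie-breaking by a single paid follower. Pessimistic commitment against several unpaid followers is studied by von Stengel and Zamir [3] and by Coniglio, Gatti and Marchesi [5].

The closest result on payments is due to Monderer and Tennenholtz [6]. They implement any *pure* profile in dominant strategies at a cost equal to the players' total regret. For mixed equilibria, they require either that mixed strategies be observable or that the designer have a device that sends signals. Theorem 3.2 attains the same cost formula for mixed profiles with neither of these, using unique Nash equilibrium in place of dominance.

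The closest results on uniqueness are due to von Schemde and von Stengel [7] for two players and to Govindan, Laraki and Pahl [8] in general. They show that a regular equilibrium can be made unique by adding inferior strategies if and only if its index is $+1$. The number of strategies they add depends on the game. Our referee has a fixed size. Because he may call with small positive probability, he also handles equilibria of index $-1$ and degenerate ones. Geffner and Tennenholtz [9] add actions to make an equilibrium (quasi) Pareto-dominant rather than unique. Our balance condition comes from Kreps's [10] study of which completely mixed profiles are the unique equilibrium of some game.

We borrow several tools:

- Players who police other players' probabilities are standard in hardness reductions [11].
- Linear homotopies of games appear in Harsanyi's tracing procedure [12].
- Our threat game is assembled from Jordan's cyclic matching pennies [13].
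- Lemma A.4 is a standard observability argument from linear control [14].
- The statistic $R$ below was suggested by the fact that extreme Nash equilibria of bimatrix games are extreme correlated equilibria [15].

## 2 Preliminaries

### 2.1 Commitment Games with Payments

Let $G=(A,u)$ be a finite normal-form game with leader $1$ and followers $2,\dots,n$. Functions of outcomes extend to mixed profiles by taking expectations. A **commitment** consists of a strategy $\sigma_1$ and payments $P_i:A\to\mathbb R_{\ge0}$ to the followers. It induces the game $G[\sigma_1,P]$, in which the followers move simultaneously and follower $i$ maximizes $u_i+P_i$. The leader receives $u_1-\sum_iP_i$.

The **optimistic value** $\mathrm{OPT}(G)$ is the supremum, over commitments, of her utility in the best Nash equilibrium of the induced game. The **pessimistic value** $\mathrm{PES}(G)$ uses the worst equilibrium instead. All our results hold both when $\sigma_1$ must be pure and when it may be mixed.

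The followers' **regret** at a profile $\sigma$ is
$$\mathrm{reg}(\sigma)=\sum_{i\ge2}\mathrm{reg}_i(\sigma),\qquad \mathrm{reg}_i(\sigma)=\max_{a_i}u_i(a_i,\sigma_{-i})-u_i(\sigma).$$
For a follower profile $\sigma^*$, let $d_i=|\operatorname{supp}\sigma_i^*|-1$. The profile is **balanced** if each follower's $d_i$ is at most the sum of the other followers' $d_j$. Pure profiles are balanced.

### 2.2 Referees

An **extension** of $G$ has one more follower, the **referee**, with a distinguished action $0$ called *silence*. We require two things:

1. When he is silent, the original players' utilities are those of $G$.
2. Before payments, silence is a best response to every profile of the other players.

In the **neutral extension** $G^{(k)}$, he has $k$ actions, his utility is zero, and his action affects nobody's utility. The value $\mathrm{PES}(G^{(k)})$ is nondecreasing in $k$, since arbitrarily small payments can make surplus actions strictly dominated. Also, $\mathrm{PES}(G^{(1)})=\mathrm{PES}(G)$.

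## 3 Referees with Three Actions

We begin with the benchmark. A neutral referee is of no use to an optimistic leader.

**Lemma 3.1.** *For every $k$, $\mathrm{OPT}(G^{(k)})=\mathrm{OPT}(G)=\max_\sigma\,[u_1(\sigma)-\mathrm{reg}(\sigma)]$.*

*Proof.* Payments are nonnegative, so in any equilibrium follower $i$ must be paid at least $\mathrm{reg}_i$ in expectation. Conversely, given $\sigma$, pay him $\max_{a_i'}u_i(a_i',\sigma_{-i})-u_i(a_i,\sigma_{-i})$ for playing $a_i$. This makes him indifferent at expected cost $\mathrm{reg}_i(\sigma)$. ∎

Our main theorem says that with a three-action referee, uniqueness costs almost nothing more.

**Theorem 3.2.** *Let $G'$ be an extension of $G$ whose referee has at least three actions. Fix a leader strategy $\sigma_1$, a balanced follower profile $\sigma^*$ of $G$, and $\varepsilon>0$. There are payments $P$ such that $G'[\sigma_1,P]$ has exactly one Nash equilibrium. In it, the original followers play $\sigma^*$, the referee is silent with probability at least $1-\varepsilon$, and the total expected payment is at most $\mathrm{reg}(\sigma_1,\sigma^*)+\varepsilon$.*

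*Proof Sketch.* Under silence, the leader pays roughly the regrets, so that $\sigma^*$ is one equilibrium of the resulting game $v$. A call replaces $v$ by a *threat game* $h$ whose only equilibrium is $\sigma^*$. The danger is that the referee calls with an intermediate probability $t$ while the followers play an unwanted equilibrium of $(1-t)v+th$.

With two calls, the referee can respond to only two expected values, $w$ and $\ell$. We give the terms of $h$ very different scales, so that as $t$ grows they take effect one coordinate at a time. We then choose $w$ so that, on the hyperplane $w=0$, the term currently taking effect has a predictable sign, which $\ell$ detects. As a result, $\sigma^*$ is the only equilibrium along the whole path with $w=0$ and $\ell\le0$.

Finally, the two calls add opposite small pushes to $h$. We choose their direction so that the push vanishes whenever $w$ does near $\sigma^*$, even where the path of equilibria branches. This pins the probability of a call to a small value of the leader's choosing. ∎

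Some condition on supports is needed for exact uniqueness. For instance, a lone follower mixing over four or more actions could change his mixture without changing the incentives of a three-action referee. The balance condition costs the leader nothing, however.

**Theorem 3.3.** *For every finite game $G$ and every extension $G'$ whose referee has at least three actions, $\mathrm{PES}(G')\ge\mathrm{OPT}(G)$. The value $\mathrm{OPT}(G)$ can be approached by commitments that induce a unique equilibrium. In particular,*
$$\mathrm{PES}(G^{(3)})=\mathrm{OPT}(G^{(3)})=\mathrm{OPT}(G).$$

*Proof Sketch.* A linear programming argument shrinks the support of the follower with the most actions without lowering $u_1-\mathrm{reg}$. A small perturbation then balances the profile, and Theorem 3.2 applies. ∎

The referee need not be an outsider.

**Corollary 3.3.1.** *Suppose some follower of $G$ has at least three actions and, in some optimistic optimum, plays a pure action that is a best response to everything in $G$. Then $\mathrm{PES}(G)=\mathrm{OPT}(G)$.*

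Indeed, $G$ is an extension of the game obtained by fixing that action, and by Lemma 3.1 the two games have the same optimistic value.

## 4 Referees with Two Actions

Fix $\sigma_1$, and let $\sigma^*$ be a completely mixed equilibrium of the followers' unpaid game. For each follower, choose a reference action and use the probabilities of his other actions as coordinates. Let $L$ be the Jacobian at $\sigma^*$ of the payoff advantages of these actions over the reference actions. The equilibrium is **regular** if $L$ is invertible, and its **index** is then $\operatorname{sign}\det(-L)$.

Call $\sigma^*$ **$k$-enforceable** if, for every $\varepsilon>0$, there are payments $P$ such that in every equilibrium of $G^{(k)}[\sigma_1,P]$, the original followers play within $\varepsilon$ of $\sigma^*$ and the total expected payment is at most $\varepsilon$.

A regular equilibrium is balanced, because follower $i$'s $d_i$ rows of $L$ vanish in his own columns. By Theorem 3.2, it is therefore always 3-enforceable.

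**Theorem 4.1.** *Let $\sigma^*$ be regular and completely mixed. If it is 2-enforceable, its index is $+1$. If there are exactly two followers, the converse holds.*

*Proof Sketch.* Payments are nonnegative and affine in the probability of a call. They can therefore be small only on an interval of probabilities that contains an endpoint of $[0,1]$. The equilibria near $\sigma^*$ over such an interval have total index equal to $0$ or to the index of $\sigma^*$. If there are no other equilibria, this total must be $1$. For the converse, we join the followers' game to a zero-sum game by a segment along which $\sigma^*$ stays regular. ∎

**Theorem 4.2.** *Let $G_B$ be the game in Table 1, with $B>0$. Then $\mathrm{OPT}(G_B)\ge1/2$, but $\mathrm{PES}(G_B)$ and $\mathrm{PES}(G_B^{(2)})$ tend to $0$ as $B\to\infty$.*

*Proof Sketch.* After rescaling, a guarantee bounded away from zero would make the mixed equilibrium 2-enforceable. Its index is $-1$. ∎

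**Table 2: Overview of results for neutral referees.**

| Referee's actions | Leader's pessimistic value | Regular, completely mixed equilibria |
|---|---|---|
| Two | Can be an arbitrarily small fraction of OPT (Theorem 4.2) | Index $+1$ is necessary for enforceability, and sufficient with two followers (Theorem 4.1) |
| Three or more | Always equals OPT (Theorem 3.3) | All are enforceable (Theorem 3.2) |

## 5 Conclusion

Optimistic equilibrium selection is a substantive assumption even when the leader can pay. One disinterested player with three actions removes the need for it in every finite game, and one with two actions does not.

Several questions remain. Our construction uses compactness and widely separated scales, and we do not know whether suitable payments can always be written with polynomially many bits. It also relies on exact Nash play, so versions for approximate equilibria or capped payments would be of interest. Finally, we have not characterized 2-enforceability for three or more followers.

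## A Deferred Proofs from Section 3

In Sections A.1–A.4, $\sigma_1$ and a balanced profile $\sigma^*$ are fixed, and $\sigma$ denotes a profile of the original followers. Write
$$\bar u_i=u_i(\sigma_1,\cdot),\qquad S_i=\operatorname{supp}\sigma_i^*,\qquad N=\sum_id_i,\qquad \mathrm{reg}_i=\mathrm{reg}_i(\sigma_1,\sigma^*).$$
Fix a small $\alpha>0$. All norms are maximum norms. A function of $\sigma$ is *multilinear* if it is affine in each follower's strategy. Such a function is the expectation of its values at pure profiles, so it can serve as a payoff.

If $N=0$, Theorem 3.2 follows as in [6]. Give the referee the target action $0$, where his regret is zero. Pay each follower, including the referee, his regret plus $\alpha$ at the target profile. Pay him a large constant whenever he plays his target and some other follower does not. Every target action is then strictly dominant. From now on, assume $N>0$.

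### A.1 Coordinates and the Threat Game

Choose a reference action $a_i^0\in S_i$ for each follower. Call the remaining $N$ supported actions *coordinates*, and let $o(k)$ be the owner of coordinate $k$. Define
$$z_k(\sigma)=\sigma_{o(k)}(k)-\sigma^*_{o(k)}(k),\qquad e(\sigma)=\sum_i\sigma_i(A_i\setminus S_i).$$
Thus $\|z\|\le1$, and $\sigma=\sigma^*$ exactly when $z=0$ and $e=0$.

For a game $g$ among the followers, define the multilinear functions
$$F_k^g(\sigma)=g_i(k,\sigma_{-i})-g_i(a_i^0,\sigma_{-i})\ \text{ for }i=o(k),\qquad R^g(\sigma)=\sum_i\big[g_i(\sigma)-g_i(\sigma_i^*,\sigma_{-i})\big].$$
When $e=0$, we have $R^g=\langle z,F^g\rangle$.

Let $\rho$ be the smallest positive probability in $\sigma^*$. At an equilibrium of $g$, follower $i$'s term in $R^g$ is the $\sigma_i^*$-average of his actions' shortfalls from the best-response payoff. Each $F_k^g$ is a difference of two such nonnegative shortfalls. Hence
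$$\rho\,\|F^g(\sigma)\|\le R^g(\sigma)\quad\text{at every equilibrium }\sigma\text{ of }g.\tag{1}$$

We next order the coordinates. Let the *hub* be a follower with the largest $d_i$, say $d$. Start $d$ lists, each with one of the hub's coordinates. Deal out the other followers' coordinates to these lists in rotation, one follower after another. By balance, each list receives at least one more coordinate. Since $d_i\le d$, the owners within a list are distinct.

Number the coordinates $1,\dots,N$, one list after another. If $k$ is not last in its list, put $\pi(k)=k+1$ and $s_k=1$. Otherwise, let $\pi(k)$ be the first element of its list and put $s_k=-1$. The permutation $\pi$ satisfies
$$\pi(k)\le k+1,\qquad o(\pi(k))\ne o(k),\qquad o(\pi(k))=o(k+1)\ \text{ for }k<N.\tag{2}$$
The last property holds because every list starts with the hub.

For $\delta\in(0,1)$, let $K_k=\delta^{Nk}$ and $K=\operatorname{diag}(K_1,\dots,K_N)$. The **threat game** is
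$$h_i(\sigma)=\sum_{k:\,o(\pi(k))=i}s_kK_k\,z_k\,z_{\pi(k)}\;-\;\sigma_i(A_i\setminus S_i).$$
It is multilinear by (2), and the best responses to $\sigma^*_{-i}$ are exactly the actions in $S_i$. We have $F^h=Hz$ and $R^h=\langle z,Hz\rangle-e$, where the invertible matrix $H$ is given by $(Hz)_{\pi(k)}=s_kK_kz_k$.

**Lemma A.1.** *For all sufficiently small $\delta$, the only equilibrium of $h$ is $\sigma^*$.*

*Proof.* Actions outside $S_i$ are strictly dominated by $a_i^0$, so $e=0$ in every equilibrium. Take any sequence of equilibria with $\delta\to0$ and $z\to\bar z$. We claim that $\bar z=0$.

Otherwise, consider the first list on which $\bar z$ is nonzero, and any $k$ in it with $\bar z_k\neq0$. Let the owner of $\pi(k)$ deviate as follows:

- He keeps his coordinates in earlier lists.
- He sets coordinate $\pi(k)$ of $z$ to $\theta=\frac\rho2\operatorname{sign}(s_k\bar z_k)$.
- He sets his coordinates of $z$ in later lists to zero.

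This is eventually feasible, because the earlier coordinates tend to zero. His gain is $s_kK_kz_k(\theta-z_{\pi(k)})+o(K_k)$. It cannot be positive, so
$$s_k\bar z_k\bar z_{\pi(k)}\ge\tfrac\rho2|\bar z_k|>0.$$
In particular $\bar z_{\pi(k)}\ne0$, so the same inequality holds all the way around the list. Multiplying gives $\prod_ks_k\bar z_k^2>0$, although exactly one sign $s_k$ in the list is negative. This proves the claim.

For small $\delta$, every equilibrium therefore has supports $S_i$. Indifference gives $Hz=0$, so $z=0$. ∎

### A.2 The Game under Silence

Call an $N\times N$ matrix $E$ *hollow* if $E_{kj}=0$ whenever $o(k)=o(j)$. The matrix $H$ is hollow. For hollow $E$, define a game $v$ on pure profiles by
$$v_i(a)=\bar u_i(a)+\mathbf 1[a_i\in S_i]\Big(\max_{a_i'}\bar u_i(a_i',\sigma^*_{-i})-\bar u_i(a_i,\sigma^*_{-i})+\alpha\Big)+\sum_{k:\,o(k)=i}z_k(Ez)_k.$$
The last term is multilinear and vanishes when $\sigma_{-i}=\sigma^*_{-i}$. Hence the best responses to $\sigma^*_{-i}$ are exactly the actions in $S_i$, and
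$$v_i(\sigma^*)-\bar u_i(\sigma^*)=\mathrm{reg}_i+\alpha.$$

Write $F=F^v$ and $R=R^v$. On the face $e=0$, $F$ is a polynomial map $F(z)=Lz+O(\|z\|^2)$ with $L$ hollow. (In this appendix, $L$ refers to $v$.) The matrix $E$ adds $Ez$ to $F$, and hence $E$ to $L$.

**Lemma A.2.** *For almost every hollow $E$, the following hold for all $2\le m\le N$ and all nonzero $z\in\mathbb R^N$ with $z_1=\dots=z_{m-1}=0$.*

*(a) $(Lz)_{\pi(k)}\ne0$ for some $k\ge m$.*

*(b) $F_{\pi(k)}(z)\ne0$ for some $k\ge m-1$.*

*Moreover, for almost every hollow $E$:*

*(c) For every $\delta\in\{1/2,1/3,\dots\}$, the matrix $J=(L-H)^{-1}H$ exists and has $N$ distinct complex eigenvalues.*

*Proof.* As $E$ varies, $L$ ranges over all hollow matrices.

For (a), the determinant of $(L_{\pi(k),j})_{k,j\ge m}$ is a polynomial in $L$. It is nonzero at $L=H$, and therefore almost everywhere.

For (b), first suppose that the nonzero coordinates of $z$ have a single owner. Then $F(z)=Lz$ by multilinearity, and (a) applies. The remaining $z$ form an open subset of a space of dimension $N-m+1$. For each of them, every row of $E$ has a free entry that multiplies a nonzero coordinate. The $N-m+2$ equations $F_{\pi(k)}(z)=0$, for $k\ge m-1$, are thus nontrivial affine conditions on distinct rows of $E$. The pairs $(z,E)$ that satisfy them form a manifold whose dimension is one less than that of the space of hollow matrices. Its projection to that space has measure zero.

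For (c), we have $J=(H^{-1}L-I)^{-1}$, so it suffices that $H^{-1}L$ have distinct eigenvalues, none equal to $1$. This is the nonvanishing of a polynomial in $L$, and it holds at the hollow matrix $L=H\operatorname{diag}(2,\dots,N+1)$. There are only countably many values of $\delta$. ∎

Fix such an $E$, small enough that $v_i\ge\bar u_i-\alpha$ everywhere. The game $v$ is now fixed and does not depend on $\delta$.

### A.3 Two Statistics Detect Every Unwanted Equilibrium

Put $\Phi_k=s_kF_{\pi(k)}$ and $\beta=\rho/(2N)$. For a vector $c$ with $\delta^k\le c_k\le2\delta^k$ for all $k$, define
$$w=\langle c,z\rangle,\qquad \ell=R+e+\beta\sum_{k<N}z_{k+1}\Phi_k.$$
Both functions are multilinear. For $\ell$, this is because (2) shows that $\Phi_k$ does not depend on the strategy of $o(k+1)$.

**Lemma A.3.** *For all sufficiently small $\delta$, all such $c$ and all $t\in[0,1]$, the only equilibrium of $(1-t)v+th$ with $w=0$ and $\ell\le0$ is $\sigma^*$.*

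*Proof.* Lemma A.1 covers $t=1$. Let $\sigma$ be such an equilibrium with $t<1$. Put $\lambda=t/(1-t)$ and $y=\lambda Kz$.

**Step 1: An inequality.** Applying (1) to $v+\lambda h$ and dropping the term $-\lambda e$ gives
$$\rho\|\Phi+y\|\le R+\sum_ks_ky_kz_{\pi(k)}.$$
Since $\ell\le0$ and $\|z\|\le1$,
$$R+e\le\beta N\|\Phi+y\|+\beta\sum_{k<N}y_kz_{k+1}.$$
Together, these yield
$$\tfrac\rho2\|\Phi+y\|+e\;\le\;Q(y,z):=\sum_ks_ky_kz_{\pi(k)}+\beta\sum_{k<N}y_kz_{k+1}.\tag{3}$$

If $z=0$, then (3) gives $e=0$, so $\sigma=\sigma^*$. If the lemma fails, there is therefore a sequence of such equilibria with $\delta\to0$ and $z\ne0$. Pass to a subsequence on which
$$\sigma\to\bar\sigma,\qquad z/\|z\|\to\hat z,\qquad Kz/\|Kz\|\to\hat y.$$
Let $m$ be the first index with $\hat z_m\ne0$.

**Step 2: Signs on the hyperplane.** We claim that
$$m\ge2,\qquad \hat y_k=0\ \text{ for }k\ge m,\qquad \hat y_{m-1}\hat z_m\le0.\tag{4}$$
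Since $w=0$ and $c_j\le2\delta c_m$ for $j>m$,
$$\sum_{j<m}c_jz_j=-c_m\|z\|\,(\hat z_m+o(1)).\tag{5}$$
Thus $m\ge2$, and some $j<m$ has $|z_j|=\Omega(\delta^{N-1}\|z\|)$. It follows that
$$\|Kz\|=\Omega(K_{m-1}\delta^{N-1}\|z\|)=\Omega(K_m\|z\|/\delta).$$
This proves that $\hat y_k=0$ for $k\ge m$.

Now suppose $\hat y_{m-1}\ne0$. For $j<m-1$, we then have $|z_j|\le\|Kz\|/K_j=O(\delta^N|z_{m-1}|)$. The left side of (5) is therefore $c_{m-1}z_{m-1}(1+o(1))$. So $z_{m-1}$ eventually has the sign opposite to $\hat z_m$, which completes the proof of (4).

A product $\hat y_k\hat z_j$ can be nonzero only if $k\le m-1$ and $j\ge m$. By (2), every product in $Q$ has $j\le k+1$, and those with $j=k+1$ have positive coefficients. Hence $Q(\hat y,\hat z)$ equals $\hat y_{m-1}\hat z_m$ times either $\beta$ or $1+\beta$. In particular, $Q(\hat y,\hat z)\le0$.

**Step 3: Too many equations.** By bilinearity,
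$$Q(y,z)=\|y\|\,\|z\|\,\big(Q(\hat y,\hat z)+o(1)\big).$$
So (3) gives $\|\Phi+y\|+e\le o(1)\|y\|\|z\|$. Since $\Phi$ is Lipschitz and vanishes at $\sigma^*$, we also have $\|\Phi\|=O(\|z\|+e)$. Therefore
$$\|y\|\le\|\Phi+y\|+\|\Phi\|\le o(1)\|y\|+O(\|z\|),$$
and so $\|y\|=O(\|z\|)$.

Pass to a subsequence with $\|y\|/\|z\|\to\mu<\infty$. The left side of (3) is nonnegative, so $\mu\,Q(\hat y,\hat z)\ge0$. By Step 2, this forces $\mu\hat y_{m-1}=0$. Thus $y_k/\|z\|\to\mu\hat y_k=0$ for every $k\ge m-1$. We conclude that
$$e=o(\|z\|),\qquad F_{\pi(k)}(\sigma)=o(\|z\|)\quad\text{for all }k\ge m-1.$$

If $z(\bar\sigma)\ne0$, then $z(\bar\sigma)$ is a multiple of $\hat z$ and $e(\bar\sigma)=0$, so $z(\bar\sigma)$ violates Lemma A.2(b). If $z(\bar\sigma)=0$, the expansion $F(\sigma)=Lz+O(\|z\|^2+e)$ gives $(L\hat z)_{\pi(k)}=0$ for all $k\ge m-1$. This violates Lemma A.2(a). ∎

Fix $\delta\in\{1/2,1/3,\dots\}$ small enough for Lemmas A.1 and A.3, and let $L_t=(1-t)L+tH$. We now choose $c$ and the direction $b$ of the referee's push.

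**Lemma A.4.** *There are a vector $c$ with $\delta^k\le c_k\le2\delta^k$ and a vector $b$ such that, for every $t\in[0,1]$, the linear map*
$$(z,r)\mapsto(L_tz+rb,\ \langle c,z\rangle)$$
*is injective on $\mathbb R^N\times\mathbb R$. They can be chosen so that $\gamma:=c^\top H^{-1}b>0$.*

*Proof.* Since $J$ has distinct eigenvalues, the rows $c^\top J^j$ for $0\le j<N$ are linearly independent for almost every $c$. Choose such a $c$ in the given box. Let $q$ satisfy $c^\top J^jq=0$ for $j\le N-2$ and $c^\top J^{N-1}q=1$. Put $b=(L-H)q$, which is nonzero.

We have $L_t=(L-H)(J+(1-t)I)$, so $L_tz+rb=0$ is equivalent to $Jz=-(1-t)z-rq$. This implies
$$c^\top J^{j+1}z=-(1-t)\,c^\top J^jz\qquad\text{for }0\le j\le N-2.$$
If also $c^\top z=0$, then $c^\top J^jz=0$ for all $j<N$. Hence $z=0$, and then $r=0$.

Injectivity at $t=1$, applied to $(-H^{-1}b,1)$, shows that $\gamma\ne0$. Replace $b$ by $-b$ if necessary. ∎

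Define the game $\Gamma(t,r)$ by
$$\Gamma_i(t,r)=(1-t)v_i+th_i+r\sum_{k:\,o(k)=i}b_kz_k.$$

**Lemma A.5.** *There are $\eta,C>0$ with the following property. Let $\sigma$ be an equilibrium of $\Gamma(t,r)$, where $t\in[0,1]$ and $|r|\le2\eta$. Suppose that either $t=1$, or $|w|\le\eta$ and $\ell\le\eta$. Then*
$$e=0,\qquad \|z\|+|r|\le C|w|,\qquad |\ell|\le|w|/2.$$
*If $t=1$, then also $w=-\gamma r$.*

*Proof.* As $\eta\to0$, any limit point of such equilibria is an equilibrium of some $\Gamma(\bar t,0)$, with either $\bar t=1$, or $w=0$ and $\ell\le0$. By Lemmas A.1 and A.3, it is $\sigma^*$. So for small $\eta$, all these equilibria are uniformly close to $\sigma^*$.

Against $\sigma^*_{-i}$, the actions outside $S_i$ are strictly worse than $a_i^0$ in both $v$ and $h$. For small $\eta$, the supports of $\sigma$ are therefore exactly the sets $S_i$. Indifference gives
$$(1-t)F(z)+tHz+rb=0.$$
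At $t=1$, this yields $w=-\gamma r$. In general, it yields $L_tz+rb=O(\|z\|^2)$. By Lemma A.4 and compactness of $[0,1]$,
$$\|z\|+|r|=O(\|z\|^2+|w|),$$
with a constant independent of $t$ and $\eta$. For small $\eta$, the quadratic term can be absorbed into the left side.

Finally, $e=0$ implies $R=\langle z,F\rangle$, so $\ell=O(\|z\|^2)=O(\|z\|\,|w|)$. Its absolute value is at most $|w|/2$ for small $\eta$. ∎

### A.4 Proof of Theorem 3.2

Let $p\in(0,1)$ be small. Choose $\kappa\in(0,1]$ with $\kappa\max|\ell|\le\eta/2$. Then choose $\xi>0$ with $\xi\le\kappa\eta/2$ and $2C\xi<\eta p$.

Name three of the referee's actions $0$, $+$ and $-$, where $0$ is silence. We first analyze the following game, and then realize its incentives by payments.

| Referee's action | Original followers' payoffs | Referee's payoff |
|---|---|---|
| $0$ | $\Gamma(0,-\eta p)$ | $f_0=0$ |
| $+$ | $\Gamma(1,\eta(1-p))$ | $f_+=w+\kappa\ell$ |
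| $-$ | $\Gamma(1,-\eta(1+p))$ | $f_-=-w+\kappa\ell-\xi$ |

**Uniqueness.** Let $(\sigma,\tau)$ be an equilibrium, where $\tau$ is the referee's strategy. Then $\sigma$ is an equilibrium of $\Gamma(t,r)$ with
$$t=\tau_++\tau_-,\qquad r=\eta(\tau_+-\tau_--p).$$
If $t<1$, silence is a best response, so $f_+\le0$ and $f_-\le0$. These inequalities give $\ell\le\xi/(2\kappa)\le\eta$ and $|w|\le\xi+\kappa|\ell|\le\eta$. Thus Lemma A.5 applies whether or not $t=1$, and $\kappa|\ell|\le|w|/2$. This has three consequences:

- $f_+$ has the same sign as $w$, and vanishes only if $w=0$.
- If $w\ge0$, then $f_-<0$.
- If $w\le0$, then $f_-\ge|w|/2-\xi$.

Suppose $\tau_+=0$, so that $r\le-\eta p$. If $\tau_-=1$, then $w=-\gamma r>0$ and $f_-<0$, which is impossible. So silence is used. Then $f_+\le0$ gives $w\le0$, and $f_-\le0$ gives $|w|\le2\xi$. Hence $\eta p\le|r|\le2C\xi$, contrary to the choice of $\xi$.

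Therefore $\tau_+>0$. Then $f_+\ge0$, so $w\ge0$, $f_-<0$ and $\tau_-=0$. If $\tau_+=1$, then $w=-\gamma\eta(1-p)<0$, a contradiction. So the referee mixes between $0$ and $+$. This gives $f_+=0$, and hence $w=0$. By Lemma A.5, $e=0$, $z=0$ and $r=0$. That is,
$$\sigma=\sigma^*,\qquad(\tau_0,\tau_+,\tau_-)=(1-p,\,p,\,0).$$
An equilibrium exists by Nash's theorem, so this is the unique one.

**Payments.** Write $\bar u'$ for the utilities of $G'$ averaged over $\sigma_1$. No payment will depend on the leader's action.

Under silence, pay each original follower $i$
$$\Gamma_i(0,-\eta p)-\bar u_i+2\alpha.$$
This is nonnegative for small $p$, and its expectation at $\sigma^*$ is $\mathrm{reg}_i+3\alpha$.

Under $j\in\{+,-\}$, pay him his payoff in the table, minus $\bar u_i'(\cdot,j)$, plus a constant $M$. Choose $M$, independently of $p$, to make all these payments nonnegative. The added constants do not affect his incentives.

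Pay the referee, for $j\in\{0,+,-\}$,
$$\bar u'_{n+1}(a,0)-\bar u'_{n+1}(a,j)+\alpha+\nu f_j(a),$$
where $\nu>0$ is small enough that $\nu|f_j|\le\alpha/2$ everywhere. This payment is positive by the definition of an extension, and it gives him the incentives in the table. Make no payments when he plays any other action. Those actions are then strictly dominated by silence.

The induced game thus has the unique equilibrium found above. Its total expected payment is at most $\mathrm{reg}(\sigma_1,\sigma^*)+3n\alpha+O(p)$, where the implied constant does not depend on $p$. Choosing first $\alpha$ and then $p$ small enough proves the theorem. ∎

### A.5 Proof of Theorem 3.3

Let $\sigma$ be a profile of all players of $G$ that maximizes $u_1-\mathrm{reg}$. Let $i$ be a follower with the most actions, and put $D=\sum_{j\ne1,i}(|A_j|-1)$.

Hold $\sigma_{-i}$ fixed. Consider the polytope of strategies for $i$ that preserve, for every other follower, the payoff differences between that follower's actions. It contains $\sigma_i$ and is cut out of the simplex by $D$ linear equations. On it, the other followers' regrets are constant, while $u_1$ and $\mathrm{reg}_i$ are affine. We may therefore replace $\sigma_i$ by an optimal vertex, whose support has size at most $D+1$.

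Now perturb the profile slightly, so that every other follower is completely mixed and $i$ uses exactly $\min\{|A_i|,D+1\}$ actions. Then $d_i\le D=\sum_{j\ne1,i}d_j$, and $d_j\le d_i$ for every other follower $j$. The perturbed profile is therefore balanced. By continuity and Lemma 3.1, its value $u_1-\mathrm{reg}$ is arbitrarily close to $\mathrm{OPT}(G)$.

Apply Theorem 3.2 to this profile. The referee is silent with probability at least $1-\varepsilon$, so the leader's utility in the unique equilibrium is at least $u_1-\mathrm{reg}-O(\varepsilon)$. Hence $\mathrm{PES}(G')\ge\mathrm{OPT}(G)$. The equalities for $G^{(3)}$ follow from Lemma 3.1 and $\mathrm{PES}\le\mathrm{OPT}$. ∎

## B Deferred Proofs from Section 4

We use the fixed-point index on a compact convex set [17]. It is defined for a continuous map and a relatively open set with no fixed point on its relative boundary. It is additive, multiplicative under products, and invariant under homotopies that create no fixed point on the boundary. The whole set has index $1$. A constant map has index $1$ on an open set containing its value, and $0$ otherwise.

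For a game $g$, let $\Psi_g$ add to each player's strategy his vector of pure-action payoffs, and then take the nearest point of his simplex [16]. Its fixed points are the equilibria of $g$. Near a completely mixed equilibrium, the derivative of $\mathrm{id}-\Psi_g$ in our coordinates is a positive definite matrix times $-L$. A regular one therefore has fixed-point index $\operatorname{sign}\det(-L)$, in agreement with Section 4.

### B.1 Proof of Theorem 4.1

**Necessity.** Let $\bar u=u(\sigma_1,\cdot)$ be the followers' unpaid game. For nonnegative payments $P$ to these followers, let $|P|$ be the sum of all entries. By regularity, the implicit function theorem and the closed graph of the equilibrium correspondence, there are $\theta>0$ and an open ball $U$ around $\sigma^*$ such that:

- every profile in $\overline U$ is completely mixed;
- whenever $|P|\le\theta$, the game $\bar u+P$ has exactly one equilibrium in $\overline U$, which lies in $U$ and depends continuously on $P$.

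Take payments that witness 2-enforceability for a small $\varepsilon$. Let $t$ be the probability of the referee's second action, and let $f(\sigma)$ be his gain from playing it. Let $P^t$ be the payments to the original followers, averaged over $\sigma_1$ and the referee's action.

Every follower outcome has probability bounded away from zero on $\overline U$. So if $\varepsilon$ is small enough, every equilibrium $(\sigma,t)$ satisfies
$$\sigma\in U\quad\text{and}\quad|P^t|<\theta.\tag{6}$$

The function $t\mapsto|P^t|$ is affine. After relabeling the referee's actions, we may assume it is nondecreasing. If $|P^1|\le\theta$, let $T=[0,1]$. Otherwise let $T=[0,t_0)$, where $|P^{t_0}|=\theta$. Here $0<t_0<1$, because some equilibrium exists and satisfies (6).

Writing $[\,\cdot\,]$ for truncation to $[0,1]$, the equilibria are the fixed points of
$$(\sigma,t)\mapsto\big(\Psi_{\bar u+P^t}(\sigma),\ [\,t+f(\sigma)\,]\big).$$
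By (6) they all lie in the relatively open set $U\times T$, which therefore has index $1$.

We now compute this index in a second way. For $t\in\overline T$, let $\sigma(t)$ be the equilibrium of $\bar u+P^t$ in $U$, and put $\varphi(t)=f(\sigma(t))$. If $T=[0,t_0)$, then $\varphi(t_0)\ne0$, since otherwise $(\sigma(t_0),t_0)$ would be an equilibrium that violates (6).

First deform $f(\sigma)$ linearly into $\varphi(t)$. This does not change the fixed points in $\overline U\times\overline T$, because each has $\sigma=\sigma(t)$. Next, keeping $\varphi$ fixed, scale $P^t$ down to zero. Throughout this second deformation, fixed points have $\sigma\in U$ and $t\in T$, so none reaches the boundary. We arrive at the product of $\Psi_{\bar u}$ and the map $t\mapsto[t+\varphi(t)]$.

If $T=[0,1]$, the second factor has index $1$. Otherwise, deform $\varphi$ linearly into the constant $\operatorname{sign}\varphi(t_0)$. This creates no fixed point at $t_0$ and ends at a constant map, so the second factor has index $0$ or $1$. The product of this number and the index of $\sigma^*$ equals $1$. Hence $\sigma^*$ has index $+1$.

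**Sufficiency for two followers.** Use the coordinates of Section A.1, grouped by owner as $z=(z',z'')$. Then $F^{\bar u}=(Xz'',Yz')$, where $X$ and $Y$ are square and invertible by regularity. With $D=-Y^\top$, index $+1$ means that $\det X\det D>0$.

By the polar decomposition, $D^{-1}X=OS$, where $S$ is symmetric positive definite and $O$ is orthogonal with determinant $1$. Take the rotation angles of $O$ in $[-\pi,\pi]$ and halve them. This gives an orthogonal matrix $\Theta$ with $\Theta^2=O$ and $\langle x,\Theta x\rangle\ge0$ for all $x$. Put $Z=D\Theta$. Then
$$(1-t)D+tZ=D\big((1-t)I+t\Theta\big),\qquad(1-t)X+tZ=D\Theta\big((1-t)\Theta S+tI\big).$$
Both matrices are invertible for all $t\in[0,1]$. This is clear at the endpoints. For $0<t<1$ and $x\ne0$, it follows from
$$\langle x,((1-t)I+t\Theta)x\rangle>0,\qquad\langle Sx,((1-t)\Theta S+tI)x\rangle>0.$$

Let $g$ be the zero-sum game with payoffs $\langle z',Zz''\rangle$ and $-\langle z',Zz''\rangle$. Then $R^g=0$ and $F^g=(Zz'',-Z^\top z')$. Hence $F^{(1-t)\bar u+tg}=\Lambda_tz$ for a matrix $\Lambda_t$ that is invertible for every $t\in[0,1]$.

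Pay the two followers nothing under silence. Under a call, pay them so that their payoffs become $g$ plus a constant. Use arbitrarily small nonnegative payments to make the referee's gain from calling a positive multiple of $R^{\bar u}-\xi$, where $\xi>0$ is small.

In any equilibrium $(\sigma,t)$, either $t=1$ or $R^{\bar u}\le\xi$. In both cases, (1) gives
$$\rho\|\Lambda_tz\|\le(1-t)R^{\bar u}\le\xi.$$
The inverses $\Lambda_t^{-1}$ are uniformly bounded, so for small $\xi$ the profile $\sigma$ is completely mixed. Indifference gives $\Lambda_tz=0$, so $\sigma=\sigma^*$. Then $R^{\bar u}=0<\xi$, so the referee is silent, and only his arbitrarily small payment is made. ∎

### B.2 Proof of Theorem 4.2

The uniform equilibrium with no payments shows that $\mathrm{OPT}(G_B)\ge1/2$. Paying nothing also guarantees the leader at least zero, so $0\le\mathrm{PES}(G_B)\le\mathrm{PES}(G_B^{(2)})$.

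Suppose that $\mathrm{PES}(G_B^{(2)})>\theta$ for some fixed $\theta>0$ and arbitrarily large $B$. For each such $B$, there are payments under which every equilibrium has mismatch probability above $\theta$ and total expected payment below $1$.

Divide all payments and all followers' utilities by $B$, which preserves the equilibria. We obtain payments in $G_1^{(2)}$ under which every equilibrium has mismatch probability above $\theta$ and total expected payment below $1/B$. As in Lemma 3.1, the regret of Players 2 and 3 is then also below $1/B$.

As $B\to\infty$, every limit point of these profiles is an equilibrium of the unpaid game with mismatch probability at least $\theta$. The only such equilibrium is the uniform one. By compactness, it is therefore 2-enforceable. But its Jacobian is
$$L=\begin{pmatrix}0&2\\2&0\end{pmatrix},$$
so it is regular with index $-1$. This contradicts Theorem 4.1. ∎
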